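# On the Alphabetic Tree Problem with Nondecreasing Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the General Cost Alphabetic Tree Problem, the $i$th of $n$ ordered leaves pays $f_i(d)$ for being placed at depth $d$, and the total payment is to be minimized. Fujiwara and Jacobs solve this problem in time $O(n^4)$, and in time $O(n^3)$ if the functions are nondecreasing and convex. In the latter case, the package-merge method of Larmore and Przytycka takes time $O(n^2\log n)$. All bounds assume that a function value is available in constant time.

We solve the nondecreasing convex case in time $O(n^2)$ when the values are polynomially bounded integers, and we prove that this is optimal, even for randomized algorithms. We then drop convexity. For arbitrary nondecreasing functions, we compute a $(1+\varepsilon)$-approximation in time $\tilde O(n/\varepsilon^2)$. If their values are integers, we compute an optimal tree in time $\tilde O(n(\mathrm{OPT}+1))$, where OPT is the optimal cost.

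We also show that the Huffman version with nondecreasing costs, encoded in binary, is NP-hard. This answers a question of Fujiwara and Jacobs.

## 1 Introduction

An alphabetic tree is a binary tree with leaves $\ell_1,\dots,\ell_n$, in this order from left to right, in which every internal node has two children. Such trees describe order-preserving codes and search strategies based on comparisons. Classically, the cost of a leaf is its depth multiplied by a weight. This does not capture deadlines, or memory that is read in blocks. Fujiwara and Jacobs [FJ10, FJ14] therefore give each leaf a cost function of its own.

> **General Cost Alphabetic Tree Problem, GAT.** The input consists of functions $f_1,\dots,f_n:\mathbb N_0\to\mathbb R_0^+$. Find an alphabetic tree minimizing $\sum_i f_i(d_i)$, where $d_i$ is the depth of $\ell_i$.

In the Huffman version **GHT**, the order of the leaves may be chosen freely. In **max-GAT**, the sum is replaced by the maximum. A function $f$ is *convex* if $f(d)-f(d-1)$ is nondecreasing in $d$.

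We assume $n\ge2$ and write OPT for the optimal cost. Only the depths $0,\dots,n-1$ matter, and bounds on function values refer to these depths. We use a RAM with words of $\Omega(\log n)$ bits, on which evaluating $f_i(d)$ takes constant time. If the costs are real, arithmetic and comparisons on them take constant time as well. The notation $\tilde O$ hides factors that are polylogarithmic in $n$ and in the other parameters of the bound.

### Related Work

For linear costs, Gilbert and Moore [GM59], Knuth [Knu71], and Hu and Tucker [HT71] obtained the runtimes $O(n^3)$, $O(n^2)$, and $O(n\log n)$, respectively. Larmore and Przytycka [LP98] related the problem to sorting. Hu, Larmore, and Morgenthaler [HLM05] reached linear time for integer weights from a range that can be sorted in linear time.

Fujiwara and Jacobs solve GAT by dynamic programming in time $O(n^4)$. Their Theorem 1 in [FJ10] reduces this to $O(n^3)$ for nondecreasing convex functions. Their recurrence amounts to $n$ $(\min,+)$-products of $n\times n$ matrices, so the subcubic algorithm of Alman and Vassilevska Williams [AV26] lowers the exponent 4 slightly. The table has $\Theta(n^3)$ entries, however, so no faster product can make this approach subcubic.

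Larmore and Przytycka [LP94] adapted the package-merge algorithm of Larmore and Hirschberg [LH90] to alphabetic trees of height at most $L$. Their runtime $O(nL\log n)$ is the best one reported in the survey [BDV25]. The method allows weights that grow with the level, and thereby covers nondecreasing convex costs. We therefore take $O(n^2\log n)$ as the bound to beat in the convex case.

Without the order constraint, Chi and Lian [CL26] solve the height-limited problem with linear costs in time $O(n\log n)$. Banchhor et al. [BGSS21] give an approximation scheme for a budgeted Huffman problem in which all leaves share one nondecreasing function, up to a weight. GHT is NP-hard for functions that need not be monotone, and [FJ10] leaves the nondecreasing case open.

### Our Results

In Section 2 we reduce GAT with nondecreasing convex costs to $O(n)$ sorting problems of size $O(n)$. For polynomially bounded integer costs this gives time $O(n^2)$, or $O(nL)$ under a height limit $L$. We also prove that $\Omega(n^2)$ function evaluations are necessary, which settles the complexity of this case. For real costs and comparison sorting, our algorithm only matches [LP94].

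In Section 3 the functions are merely nondecreasing. We know of no earlier method for this class other than the general dynamic program. For integer costs we give an exact pseudo-polynomial algorithm with runtime $\tilde O(n(\mathrm{OPT}+1))$. This is $\tilde O(n^2M)$ if all values are at most $M$. For real costs we give a $(1+\varepsilon)$-approximation in time $\tilde O(n/\varepsilon^2)$. By the lower bound, no exact algorithm has near-linear runtime in general.

In Section 4 we show that GHT is NP-hard for nondecreasing functions whose values have $O(n)$ bits.

All our algorithms are deterministic. We obtain no speedup for cost functions that are not monotone.

## 2 Package-Merge Algorithm for Convex Costs

This section first describes a variant of package-merge in which each package occupies an interval. The level-by-level scheme is that of [LH90, LP94], and our mutual pairs correspond to the locally minimal pairs used in analyses of the Hu-Tucker algorithm [HT71, KM93]. We prove the variant correct from scratch. We then replace priority queues by sorting, as [LP98, HLM05] do for linear costs, and finish with the lower bound.

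**Theorem 1.** *Let $f_1,\dots,f_n$ be nondecreasing and convex, and let $L$ be an integer with $\log_2 n\le L\le n-1$. A cheapest alphabetic tree of height at most $L$ can be computed by sorting $2L$ lists of fewer than $2n$ numbers each, plus $O(nL)$ further time. The total time is $O(nL)$ if the values are integers bounded by $n^{O(1)}$, and $O(nL\log\log n)$ if they are integers that fit into a word.*

GAT is the case $L=n-1$.

### The Algorithm

Let $w_i(d)=f_i(d)-f_i(d-1)$, so that $0\le w_i(d)\le w_i(d+1)$. We process the levels $d=L,\dots,1$ in this order. Each level works on a set of *items*. An item $a$ has a weight $w(a)\ge 0$ and an *extent*, which is a subinterval of $[0,n]$ with integer endpoints. The words "inside" and "contains" refer to extents. The items of level $d$ are

- the *tiles* $(i,d)$ for $i=1,\dots,n$, with weight $w_i(d)$ and extent $[i-1,i]$, and
- the *packages* produced on level $d+1$, of which there are none if $d=L$.

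We order the items by weight and denote this order by $\prec$. Among items of equal weight, the tiles come first, by index, followed by the packages in order of production.

Items are removed in pairs. At any moment, the points $0,\dots,n$ are partitioned into *blocks* of consecutive points, where $i-1$ and $i$ share a block if and only if tile $(i,d)$ has been removed. An item *touches* a block if it contains one of its points. Two present items are *neighbors* if they touch a common block. They form a *mutual pair* if each is the $\prec$-first neighbor of the other.

The *key* of two neighbors $a\prec b$ is the triple consisting of $w(a)+w(b)$, the rank of $b$, and the rank of $a$. Keys are compared lexicographically. As long as there are neighbors, the *greedy run* removes the pair $\{a,b\}$ of smallest key. This pair is mutual, because replacing a member by an earlier item lowers the key.

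The removal produces a package with *members* $a,b$ and weight $w(a)+w(b)$. Its extent is the interval spanned by the block that contains both $a$ and $b$ after the removal. We show that such a block exists using the following property, which holds trivially on level $L$.

**(P)** Every tile inside a package precedes that package.

**Lemma 1.** *Consider a level satisfying (P), and let $\{a,b\}$ be a mutual pair at some moment.*

1. *If $a$ is a package, then no present item $c\ne b$ with $c\prec a$ lies inside $a$.*
2. *Removing $a$ and $b$ merges the blocks they touch into one and changes no other block. If two items become neighbors by this removal, then one was a neighbor of $a$ and the other was a neighbor of $b$.*
3. *Every other mutual pair is disjoint from $\{a,b\}$ and remains mutual after the removal.*

*Proof.* (1) Let $Z$ be the set of present tiles inside $a$. These tiles separate the consecutive blocks touched by $a$, and they precede $a$ by (P).

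Suppose that $Z$ contains a tile other than $b$. Then some such tile is a neighbor of $b$. Indeed, if $b\in Z$, we take a tile next to it in $Z$. If $b\notin Z$, we take a tile of $Z$ touching a common block of $a$ and $b$. This is impossible, as $a$ is the first neighbor of $b$.

Hence $Z\subseteq\{b\}$, and $b$ touches every block that $a$ touches. Every further present item inside $a$ is then a neighbor of $b$, so it cannot precede $a$.

(2) We use what was just shown, also with $a$ and $b$ exchanged. If both are packages, they touch a single block. If exactly one is a tile, they touch only the two blocks of that tile. If both are tiles, they touch three consecutive blocks. In each case these blocks are merged. At most one of them is missed by $a$, at most one by $b$, and none by both. New neighbors touch two different ones among these blocks, which gives the claim.

(3) Mutual pairs are disjoint because first neighbors are unique. Let $\{c,c'\}$ be another mutual pair, and let $e$ be a new neighbor of $c$. By (2) and symmetry, we may assume that $c$ was a neighbor of $a$ and $e$ was a neighbor of $b$. Then $c'\prec a\prec e$, so $c'$ remains the first neighbor of $c$. The same argument applies to $c'$. □

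**Lemma 2.** *Every level satisfies (P), and its greedy run removes pairs in order of increasing keys.*

*Proof.* Assume (P) on level $d$. Let $c,e$ become neighbors through the removal of $\{a,b\}$. By Lemma 1(2), they can be named so that $b\prec c$ and $a\prec e$. Their key is therefore larger than that of $\{a,b\}$. Hence keys increase, and package weights do not decrease.

Now let tile $(i,d-1)$ lie inside a package $Q$ produced on level $d$. Then $(i,d)$ is a member of $Q$ or of an earlier package. Thus $w_i(d-1)\le w_i(d)\le w(Q)$, which proves (P) on level $d-1$. □

In particular, $\prec$ orders packages as they were produced. Since blocks only grow, we also have the following.

**(E)** If two packages produced on the same level intersect, then the earlier one lies inside the later one.

### Correctness

**Lemma 3.** *Level 1 produces at least $n-1$ packages. If $W^*$ is the total weight of the first $n-1$ of them, then every alphabetic tree of height at most $L$ costs at least $W^*+\sum_i f_i(0)$.*

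*Proof.* Such a tree exists since $L\ge\log_2 n$. Fix one, with leaf depths $d_i$. Let $X_d$ be the set of points $x\in\{1,\dots,n-1\}$ for which the lowest common ancestor of $\ell_x$ and $\ell_{x+1}$ has depth at least $d$.

We show for $d=L,\dots,0$ that the points $x\in X_d$ can be assigned distinct packages $P_x$ produced on level $d+1$, such that $P_x$ contains $x$ and

$$\sum_{x\in X_d}w(P_x)\le\sum_{i=1}^n\ \sum_{d<e\le d_i}w_i(e). \tag{1}$$

The case $d=0$ implies the lemma. The case $d=L$ is trivial, as $X_L$ is empty.

Assume the claim for some $d\ge1$. Consider an internal node of depth $d-1$, with leaves $\ell_l,\dots,\ell_g$ in its left subtree and $\ell_{g+1},\dots,\ell_r$ in its right subtree. For each $x$ with $l\le x<r$ we *reserve* two items of level $d$ that contain $x$:

- tile $(x,d)$ and $P_x$ if $x<g$;
- tiles $(g,d)$ and $(g+1,d)$ if $x=g$;
- $P_x$ and tile $(x+1,d)$ if $x>g$.

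Doing this at all such nodes reserves disjoint pairs for all points of $X_{d-1}$. Their total weight is at most the right side of (1) for $d-1$.

We now follow the greedy run of level $d$. We maintain that each point still without a new package has two present items reserved for it, both touching its block. Suppose that $\{a,b\}$ is removed and produces $Q$.

- If neither item is reserved, we do nothing.
- If both are reserved for the same point, we assign $Q$ to that point.
- If only one is reserved, say $a$ together with $c$ for the point $x$, we assign $Q$ to $x$ and release $c$. Since $c$ is a neighbor of $a$, we have $w(b)\le w(c)$.
- If $a,c$ are reserved for $x$ and $b,e$ for $y\ne x$, we assign $Q$ to $x$ and reserve $c,e$ for $y$. This is valid because the blocks of $x$ and $y$ are merged.

An assigned package contains its point by Lemma 1(2). The total weight of reserved items and assigned packages never increases. At the end no neighbors remain, so every point has received a package. □

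We *select* the first $n-1$ packages produced on level 1 and, recursively, the members of every selected package.

**Lemma 4.** *There is an alphabetic tree with leaf depths $d_i\le L$ such that the selected tiles are exactly the tiles $(i,d)$ with $1\le d\le d_i$. Its cost is $W^*+\sum_i f_i(0)$.*

*Proof.* We first show by induction on $d$ that, if a package $Q$ produced on level $d$ is selected, then so is every package produced earlier on that level and lying inside $Q$. This is clear for $d=1$.

For the step, let $P$ be a package that is a member of a selected package $Q$. Let $P'$ be an earlier package from the same level as $P$, lying inside $P$. By Lemma 1(1), $P'$ is a member of $Q$ or of an earlier package $Q'$. In the second case $Q'$ lies inside $Q$ by (E), so it is selected. In both cases $P'$ is selected.

Call the maximal extents of the selected packages produced on level $d$ the *$d$-regions*. By (E), they are pairwise disjoint. A tile of level $d$ inside such a package $Q$ is a member of $Q$ or of an earlier package inside $Q$. Hence the selected tiles of level $d$ are exactly those inside $d$-regions. Moreover, every $(d+1)$-region lies inside a $d$-region. The selected tiles of index $i$ are therefore $(i,1),\dots,(i,d_i)$ for some $d_i\ge0$.

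Let $J$ be a $d$-region containing $t$ tiles of level $d$ and $m$ selected packages produced on level $d$. We claim that its $t$ leaves can be arranged, in order, into $t-m$ trees rooted at depth $d-1$, with each $\ell_i$ at depth $d_i$.

We use downward induction on $d$. Let $J$ contain $m'$ selected packages produced on level $d+1$, so $m'=0$ if $d=L$. Counting members gives $2m=t+m'$. The $(d+1)$-regions inside $J$ supply trees rooted at depth $d$. Every other leaf of $J$ has $d_i=d$ and counts as one such tree. This makes $t-m'=2(t-m)$ trees. Joining them in consecutive pairs proves the claim.

Finally, apply the claim to all 1-regions, and count each leaf outside them as a tree rooted at depth 0. The number of trees is $n-(n-1)=1$. The selected tiles have total weight $W^*$, which gives the stated cost. □

### Pairing in Linear Time

**Lemma 5.** *Given the items of a level in the order $\prec$, the set of pairs removed by the greedy run can be found in time $O(n)$.*

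*Proof.* By induction, each level has fewer than $2n$ items and produces fewer than $n$ packages.

Call a sequence of removals of mutual pairs *complete* if it leaves no neighbors. Any two complete sequences remove the same pairs. Indeed, by Lemma 1(3), the first pair of one sequence stays mutual in the other until it is removed there. By the same statement it can be moved to the front of the other sequence, and induction applies. It therefore suffices to find any complete sequence.

We scan the items in the order $\prec$. Present items whose scan is finished are called *waiting*. We maintain that no two waiting items are neighbors.

If the current item $b$ has no waiting neighbor, it starts to wait. Otherwise, let $a$ be its first waiting neighbor. Then $a$ is the first neighbor of $b$. Also, $b$ is the first neighbor of $a$, because $a$ has no waiting neighbor. We remove this mutual pair. If two waiting items became neighbors, one of them would have been a neighbor of $a$ by Lemma 1(2), which is impossible. At the end all present items are waiting, so the sequence is complete.

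It remains to implement a step. When a package is scanned, all present tiles inside it are waiting, by (P). There is at most one of them, since two consecutive ones would be neighbors. Thus a scanned item touches only the blocks of its two endpoints.

With each block we store the waiting item that touches it, if there is one. A step then takes a constant number of union and find operations on blocks. Gabow and Tarjan [GT85] perform $O(n)$ such operations in total time $O(n)$ if the unions follow the edges of a tree known in advance. Here that tree is the path $0,1,\dots,n$. □

*Proof of Theorem 1.* On each level we sort the items and apply Lemma 5. The scan reports the pairs in the order of their later members. By Lemma 2, a stable sort by weight puts them into the order of the greedy run. Replaying the removals in that order, again with [GT85], yields the extents in time $O(n)$.

The selection and the tree of Lemma 4 are computed in time $O(nL)$. The tree is optimal by Lemma 3.

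Every weight is a sum of weights of distinct tiles, so it is at most $\sum_i f_i(L)$. For polynomially bounded integers, radix sort takes time $O(n)$ per list. For word-size integers, the sort keys occupy $O(1)$ words, and we use the deterministic $O(n\log\log n)$ integer sorting algorithm of Han [Han04]. □

### Lower Bound

An instance has $n^2$ relevant values, but this alone proves no lower bound, since monotone functions can be searched without reading them completely. We construct instances in which most of a quadratic number of values have to be read.

**Theorem 2.** *Every randomized algorithm that solves GAT with probability at least $2/3$ needs $\Omega(n^2)$ function evaluations in the worst case. This holds even for nondecreasing convex functions with integer values in $O(n^4)$.*

*Proof.* Let $n\ge8$. Let $N=2^h$ be the largest power of two not exceeding $n/2$, and put $m=n-N-1$ and $B=2N(m+h)^2+1$. For $j=1,\dots,m+1$, define $t_j=\min\{j,m\}$ and

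$$f_j(d)=p_j\max\{0,d-t_j\},\qquad p_j=\begin{cases}B-N(j+h+1)^2&\text{if } j<m,\\ B&\text{otherwise.}\end{cases}$$

Note that $p_j>B/2$. The last $N$ leaves have the cost function $d^2$.

For $j<m$, define a tree $T_j$ as follows. The leaves $\ell_1,\dots,\ell_{j-1}$ hang off the rightmost path at depths $1,\dots,j-1$. The node of depth $j-1$ on that path has four grandchildren. From left to right, they are:

- the leaves $\ell_j$ and $\ell_{j+1}$;
- the root of a subtree carrying $\ell_{j+2},\dots,\ell_{m+1}$ at depths $t_{j+2},\dots,t_{m+1}$;
- the root of a complete tree carrying the last $N$ leaves at depth $j+h+1$.

The cost of $T_j$ is $B$.

Conversely, consider a tree of cost at most $B$. Its depths satisfy Kraft's equality $\sum_i2^{-d_i}=1$. Since already $\sum_{j\le m+1}2^{-t_j}=1$, some $j\le m+1$ has $d_j>t_j$. As all penalties exceed $B/2$, this $j$ is unique and $d_j=t_j+1$. The last $N$ leaves have positive cost, so $j<m$.

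These $N$ leaves contribute at most $2^{-j-1}$ to Kraft's sum. By Jensen's inequality, their mean depth is at least $j+h+1$. They thus cost at least $N(j+h+1)^2=B-p_j$, with equality only if all have depth $j+h+1$. Equality must hold, and Kraft's equality then fixes all other depths. Hence the tree is $T_j$, and all trees other than $T_1,\dots,T_{m-1}$ cost at least $B+1$.

For $i>m+1$ and $j<m$, let $I_{ij}$ be the instance obtained by lowering $f_i(j+h+1)$ by one. The function remains nondecreasing and convex, and $T_j$ is the unique optimal tree for $I_{ij}$.

Consider a deterministic algorithm limited to $k$ evaluations. On all but $k$ of the instances $I_{ij}$ it behaves as on the unmodified instance. The output it gives there is optimal for at most $N$ of them. It therefore solves at most $k+N$ of these $N(m-1)$ instances. Averaging over the random bits, success probability $2/3$ requires $k\ge\frac23N(m-1)-N=\Omega(n^2)$. □

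## 3 Cost Functions without Convexity

In this section we assume only that the functions are nondecreasing.

**Theorem 3.** *GAT with nondecreasing integer-valued cost functions can be solved in time $\tilde O(n(\mathrm{OPT}+1))$.*

**Theorem 4.** *For GAT with nondecreasing cost functions and $0<\varepsilon\le1$, a tree of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time $\tilde O(n/\varepsilon^2)$.*

Both proofs use the description of alphabetic codes by dyadic intervals, as in Yeung's analogue of Kraft's inequality [Yeu91]. Keeping undominated states and grouping similar costs are classical knapsack techniques [NU69, IK75]. What has to be added is a way to avoid trying every depth at every state, and a way to combine whole segments of leaves although their length depends on their alignment.

### Placing Leaves in the Unit Interval

A *dyadic interval of depth $d$* has the form $(u,u+2^{-d}]$, where $u$ is a multiple of $2^{-d}$. Those inside $(0,1]$ correspond to the nodes of the infinite binary tree. Let $\lceil x\rceil_d$ and $\lfloor x\rfloor_d$ denote $x$ rounded up and down to a multiple of $2^{-d}$. The function

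$$s_d(x)=\lceil x\rceil_d+2^{-d}$$

is nondecreasing in $x$ and strictly decreasing in $d$.

A *sequence* $\sigma=(d_1,\dots,d_m)$ assigns depths from $\{0,\dots,n-1\}$ to $m=|\sigma|$ consecutive leaves. Its cost is the sum of their costs, and $\mu(\sigma)$ denotes its smallest entry. Let $F_\sigma=s_{d_m}\circ\dots\circ s_{d_1}$.

Placing each interval as far left as possible shows that $F_\sigma(x)\le y$ if and only if $(x,y]$ contains disjoint dyadic intervals of depths $d_1,\dots,d_m$ in this order. For nonempty $\sigma$ we have

$$F_\sigma(x)\ge x+2^{-\mu(\sigma)}\qquad\text{and}\qquad F_\sigma(0)\le|\sigma|\,2^{-\mu(\sigma)}. \tag{2}$$

The positions we use are multiples of $2^{-(n-1)}$ of size $O(n)$, so they have about $n$ bits. We handle them by the familiar device of naming equal substrings [KMR72].

**Lemma 6.** *Positions can be stored so that the following operations take time $\tilde O(1)$ and preserve their operands:*

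- *comparing two positions and finding their first differing bit;*
- *forming $\lfloor x\rfloor_d$, $\lceil x\rceil_d$, $x-\lfloor x\rfloor_d$, and $\lceil x\rceil_d-x$;*
- *forming $k2^{-d}$ for an integer $k=O(n)$;*
- *forming $x+y$ if $x$ is a multiple of $2^{-d}$ and $y=O(n2^{-d})$.*

*Proof.* We pad all bit strings to the same length, a power of two, and store each as a complete binary tree over its bits. Equal subtrees are stored only once, by means of a balanced search tree indexed by pairs of children. Every node is created together with its bitwise complement.

Equality of subtrees is now equality of pointers, so one descent finds the first differing bit. Changing one bit creates $O(\log n)$ nodes. So does splicing the high bits of one string with the low bits of another.

To add a power of two, we find the zero at which the carry stops, recognizing all-one subtrees by their pointers, and splice. Negation in two's complement is complementation followed by such an addition. These steps give the second and third groups of operations. For $x+y$, we add the $O(\log n)$ powers of two making up $\lfloor y\rfloor_d$ to $x$, and then splice in the low bits of $y$. □

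A sequence $\sigma$ for all $n$ leaves is *feasible* if $F_\sigma(0)\le1$. The depths of every alphabetic tree are feasible. Conversely, a feasible sequence describes a tree that may have nodes with one child. Contracting these nodes increases no depth, and therefore no cost.

The contracted tree can be built in time $\tilde O(n)$. The first differing bits of consecutive left endpoints give the depths of the $n-1$ branching nodes, and these nodes form the Cartesian tree of that list. It thus suffices to find a cheap feasible sequence.

### Exact Algorithm

Fix an integer $C\ge1$. A *state* for the first $i$ leaves is a pair $(F_\sigma(0),\operatorname{cost}(\sigma))$, where $\sigma$ is a sequence for these leaves, the position is at most 1, and the cost is at most $C$. Since $s_d$ is monotone, only the componentwise minimal states are needed. There are at most $C+1$ of them.

**Lemma 7.** *The minimal states for $i$ leaves can be computed from those for $i-1$ leaves in time $\tilde O(C)$.*

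*Proof.* Let the old states be $(x_j,c_j)$ with $x_1<\dots<x_m$ and $c_1>\dots>c_m$, and put $x_{m+1}=\infty$. From state $j$, the new leaf can occupy the interval $(\lceil x_j\rceil_d,s_d(x_j)]$ at the *price* $c_j+f_i(d)$. If its left endpoint is at least $x_{j+1}$, then state $j+1$ offers the same interval at a lower price.

Let *list $j$* therefore consist of those intervals with left endpoint below $x_{j+1}$ and right endpoint at most 1, in order of decreasing $d$. Along a list, right endpoints increase strictly and prices do not increase. We access the lists by binary search, without constructing them.

We keep a bound $z$, initially $C+1$, and a priority queue ordered by right endpoint and then by price. Initially the queue holds the first interval of price below $z$ from each list. We repeatedly extract the minimum.

- If its price is below $z$, we output its right endpoint and price as a state, and lower $z$ to that price.
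- Otherwise, we call the extraction a *failure*.

In both cases we insert the next interval of the same list whose price is below $z$, if there is one.

Extractions occur in sorted order. An interval that is skipped or fails either costs more than $C$ or is dominated by an earlier output. Hence the output consists exactly of the new minimal states. Let $m'$ be their number.

It remains to count failures. At most $m$ of them are first extractions from a list. Otherwise, let $I,I'$ be consecutive extractions from list $j$, with right endpoints $r<r'$, where $I'$ fails. Then $z$ was lowered between them, by an output at some position $y\in[r,r']$. After $I$ is processed, $z$ is at most the price of $I$, and later extractions at position $r$ are not cheaper than $I$. Thus $r<y\le r'$. There are three cases.

*Case $r'<x_{j+1}$.* Then $x_j<y<x_{j+1}$, so $y$ determines $j$ and then $I'$. This accounts for at most $m'$ failures.

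*Case $r<x_{j+1}\le r'$.* This happens at most once per list.

*Case $x_{j+1}\le r$.* Both intervals contain $x_{j+1}$, so $I\subset I'$ and $y\in I'\setminus I$. The smallest dyadic interval $J$ containing $x_{j+1}$ and $y$ satisfies $I\subsetneq J\subseteq I'$. Its left endpoint lies in $[x_j,x_{j+1})$, so $J$ determines $j$ and then $I'$. Both halves of $J$ contain old or new positions. Thus $J$ is a branching node in the binary trie of at most $m+m'$ points, and there are at most $m+m'$ such nodes.

Altogether there are $O(m+m')=O(C)$ extractions, each taking time $\tilde O(1)$ by Lemma 6. □

*Proof of Theorem 3.* Starting from the state $(0,0)$, we apply Lemma 7 for $i=1,\dots,n$. A state survives if and only if $C\ge\mathrm{OPT}$. In that case, back pointers from the cheapest final state give an optimal sequence. Trying $C=1,2,4,\dots$ yields the stated runtime. □

### Approximation Scheme

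We first estimate OPT by solving max-GAT. The search is the standard one for sorted columns, see [FrJ82].

**Lemma 8.** *Max-GAT with nondecreasing cost functions can be solved in time $\tilde O(n)$.*

*Proof.* Let $V$ be the optimum. To test whether $V\le v$, we give each leaf the largest depth at which it costs at most $v$, and check feasibility. The test fails if some leaf has no such depth. This takes time $\tilde O(n)$.

For each function, we keep the range of depths whose values lie strictly between the largest failed and the smallest successful test value. We take the median value of each nonempty range. The next test uses the weighted median of these values, with the range sizes as weights. Either outcome eliminates at least a quarter of the remaining entries. After $O(\log n)$ tests none remain. Since $V$ is a function value, it is then the smallest successful test value. □

Next we describe how a sequence acts on positions. Let $\rho(\sigma)=F_\sigma(0)$, and let $\lambda(\sigma)$ be the value of $\rho$ for the reversed sequence. Both are 0 for the empty sequence.

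**Lemma 9.** *If $d\le\mu(\alpha\beta)$, then $F_{\alpha\beta}(x)\le\lceil x+\lambda(\alpha)\rceil_d+\rho(\beta)$ for all $x\ge 0$. Equality holds if, in addition, $\beta$ begins with $d$.*

*Proof.* Let $y$ be a multiple of $2^{-d}$. Up to endpoints, the maps $z\mapsto y-z$ and $z\mapsto y+z$ preserve dyadic intervals of depth at least $d$. The first shows that $F_\alpha(x)\le y$ if and only if $\lambda(\alpha)\le y-x$. Hence $\lceil F_\alpha(x)\rceil_d=\lceil x+\lambda(\alpha)\rceil_d$.

Take $y$ to be this number. The second map gives $F_\beta(F_\alpha(x))\le F_\beta(y)=y+\rho(\beta)$. If $\beta$ begins with $d$, equality follows from $s_d(F_\alpha(x))=s_d(y)$. □

The optimum $V$ of max-GAT satisfies $V\le\mathrm{OPT}\le nV$. If $V=0$, Lemma 8 already provides an optimal tree. Otherwise, let

$$H=\lceil\log_2n\rceil,\qquad q=1+\frac{\varepsilon}{6(2H+1)},\qquad \eta=\frac{\varepsilon V}{3n},\qquad W=2nV.$$

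We add $\eta$ to every function, so that every nonempty sequence costs at least $\eta$. From now on, costs refer to the modified functions, while OPT keeps its meaning.

The *class* of a cost $c\in[\eta,W]$ is the least integer $k\ge0$ with $c\le\eta q^k$. Costs in one class differ by a factor of at most $q$. Let $K$ be the number of classes multiplied by $H+1$, so $K=\tilde O(1/\varepsilon)$.

A *right record* for a nonempty range of leaves is a pair $(\sigma,x)$, where $\sigma$ is a sequence for that range and

$$\rho(\sigma)\le x\le|\sigma|\,2^{-\mu(\sigma)}.$$

We store $x$, $\mu(\sigma)$, the cost of $\sigma$, and pointers to the records from which $\sigma$ was concatenated. A set of right records is *$t$-good* if, for every sequence $\tau$ for the range with $q^t\operatorname{cost}(\tau)\le W$, it contains a record $(\sigma,x)$ such that

$$\operatorname{cost}(\sigma)\le q^t\operatorname{cost}(\tau),\qquad\mu(\sigma)\ge\mu(\tau),\qquad x\le\rho(\tau).$$

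*Left records* and their good sets are defined with $\lambda$ in place of $\rho$. A $t$-good set is also $(t+1)$-good.

**Lemma 10.** *From a $t$-good set, a $(t+1)$-good subset of size at most $K$ can be computed in time $\tilde O(1)$ per record.*

*Proof.* Discard the records of cost above $W$. In each class, let $D$ be the largest value of $\mu$. A record attaining $D$ has $x\le n2^{-D}\le2^{H-D}$. By (2), a record with $\mu<D-H$ has a larger $x$, so we discard it. For each of the at most $H+1$ remaining values of $\mu$, keep one record of the class with smallest $x$.

Every record of cost at most $W$ is now represented by one from the same class, with $\mu$ no smaller and $x$ no larger. □

A *$t$-summary* of a segment of leaves consists of a $t$-good set of left records for each nonempty prefix and a $t$-good set of right records for each nonempty suffix, all of size at most $K$.

**Lemma 11.** *Given $t$-summaries of adjacent nonempty segments $S_1$ and $S_2$, a $(t+2)$-summary of $S=S_1S_2$ can be computed in time $\tilde O(|S|K^2)$.*

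*Proof.* We construct the right records, as the left records are symmetric. Suffixes within $S_2$ keep their sets. Every other suffix has the form $IS_2$, where $I$ is a nonempty suffix of $S_1$.

*Rules.* Split $S_2$ into a prefix and a nonempty suffix. Choose a stored left record $(\alpha,u)$ for the prefix and a stored right record $(\beta,v)$ for the suffix. If the prefix is empty, let $\alpha$ be empty and $u=0$. We call such a choice a *rule*. It has cost $\operatorname{cost}(\alpha\beta)$, depth $e=\mu(\alpha\beta)$, and function

$$G(x)=\lceil x+u\rceil_e+v.$$

We generate all rules, of which there are at most $|S_2|K^2$. Lemma 9, inequality (2), and $|S_2|+1\le n$ give

$$x+2^{-e}\le F_{\alpha\beta}(x)\le G(x)\le x+n2^{-e}. \tag{3}$$

Discard the rules of cost above $W$. In each class, let $D$ be the largest depth, and discard the rules of depth below $D-H$. By (3), a rule of depth $D$ has a smaller function value than these at every $x$. The remaining rules form at most $K$ *groups* of equal class and depth.

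*Queries.* For a rule of depth $e$ we have

$$G(x)=\lceil x\rceil_e+(\lfloor u\rfloor_e+v)+\begin{cases}0&\text{if }u-\lfloor u\rfloor_e\le\lceil x\rceil_e-x,\\2^{-e}&\text{otherwise.}\end{cases}$$

We sort each group by $u-\lfloor u\rfloor_e$ and store the prefix and suffix minima of $\lfloor u\rfloor_e+v$. Given $x$, one binary search then finds a rule of the group that minimizes $G(x)$. Since $u,v\le n2^{-e}$, Lemma 6 covers all these operations.

*New records.* For every $I$, every stored right record $(\sigma,x)$ for $I$, and every group, we find such a rule. With $\sigma'=\sigma\alpha\beta$, we form the pair

$$\bigl(\sigma',\ \min\{G(x),\,|\sigma'|2^{-\mu(\sigma')}\}\bigr).$$

It is a right record for $IS_2$ by (2) and (3). This takes at most $|S_1|K^2$ queries.

We claim that the records formed for $IS_2$ are $(t+1)$-good. Let $\tau=\tau_1\tau_2$ be a sequence for $IS_2$, split after $I$, with $q^{t+1}\operatorname{cost}(\tau)\le W$. Let $(\sigma,x)$ be the record that $t$-goodness provides for $\tau_1$.

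Split $\tau_2$ immediately before a smallest entry, and apply $t$-goodness to its nonempty parts. This gives a rule of cost at most $q^t\operatorname{cost}(\tau_2)$ and depth at least $\mu(\tau_2)$. By the equality case of Lemma 9, its function satisfies

$$G(x)\le F_{\tau_2}(x)\le F_{\tau_2}(\rho(\tau_1))=\rho(\tau).$$

Whether or not this rule was discarded for its depth, some query at $x$ returns a rule of the same class, with depth no smaller and $G(x)$ no larger. That rule costs at most $q^{t+1}\operatorname{cost}(\tau_2)$. The resulting record satisfies all three conditions for $\tau$, which proves the claim. Lemma 10 finishes the construction. □

*Proof of Theorem 4.* For a single leaf and each class $k$, we find by binary search the largest depth $d$ of cost at most $\eta q^k$, if there is one. The records $((d),2^{-d})$ form a 1-summary.

We apply Lemma 11 along a balanced binary subdivision of the leaves. In time $\tilde O(nK^2)=\tilde O(n/\varepsilon^2)$, this gives a $(2H+1)$-summary of the whole instance.

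Let $\tau$ be the depth sequence of an optimal tree. Then $\rho(\tau)\le1$, and its modified cost is $\mathrm{OPT}+n\eta\le(1+\varepsilon/3)\mathrm{OPT}$. Since $q^{2H+1}\le\exp(\varepsilon/6)\le1+\varepsilon/3$, we obtain

$$q^{2H+1}\operatorname{cost}(\tau)\le(1+\varepsilon)\mathrm{OPT}\le W.$$

Hence some right record for all leaves has $x\le1$ and costs at most $(1+\varepsilon)\mathrm{OPT}$. We take the cheapest such record with $x\le1$ and recover its sequence from the pointers. The sequence is feasible, and its original cost is at most its modified cost. □

## 4 Huffman Tree Problem

We finally turn to GHT with nondecreasing functions. Fujiwara and Jacobs [FJ10, Lemma 3] prove that it is NP-hard to decide whether a GHT instance with values in $\{0,1\}$ has a solution of cost zero. Their functions are not monotone. As observed in [BGSS21], the proof depends on every internal node having two children. The same property allows us to make the functions monotone.

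**Theorem 5.** *GHT is NP-hard for nondecreasing cost functions whose values are integers of $O(n)$ bits. This remains true if nodes with one child are allowed.*

*Proof.* Given functions $f_i$ with values in $\{0,1\}$, define

$$f_i'(d)=f_i(d)+2^n-2^{n-d}\qquad(0\le d\le n-1),$$

and let $f_i'(d)=f_i'(n-1)$ for larger $d$. For $1\le d\le n-1$ we have $f_i'(d)-f_i'(d-1)\ge2^{n-d}-1>0$, so $f_i'$ is nondecreasing.

If every internal node has two children, then all depths are at most $n-1$ and $\sum_i2^{-d_i}=1$. Therefore

$$\sum_i f_i'(d_i)=\sum_i f_i(d_i)+(n-1)2^n.$$

The new optimum equals $(n-1)2^n$ if and only if the old optimum is zero. Allowing nodes with one child does not change the new optimum, because contracting them increases no cost. □
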